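# Generalized Scalings Satisfying Infinitely Many Linear Equations

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Rothblum proved that a strictly positive vector $a$ has a $C$-scaling solving a finite system $Cx=b$ exactly when the system has a strictly positive solution, and that this scaling is unique. We consider countably infinite matrices $C$ with bounded rows and finitely many nonzero entries in each column, and we seek summable solutions. Call $C$ *finitary* if the support of every nonzero summable vector in its null space contains a finite linearly dependent set of columns. We prove that uniqueness holds for all $a$ and $b$ if and only if $C$ is finitary. For finitary $C$, the existence criterion remains valid if the nonnegative solutions have uniformly small tails, or if $a$ is summable and one of them has finite relative entropy. Neither the hypothesis on $C$ nor that on the data can be dropped. As an application, consider $d$-dimensional matrices with prespecified $k$-dimensional margins, where $1\le k<d$ and each index set has at least three elements. Existence for all zero patterns and uniqueness each hold exactly when at most two index sets are infinite (for $k=1$), or at most one is (for $k\ge2$).

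## 1. INTRODUCTION

Given a matrix $C$ and a strictly positive vector $a$, a *$C$-scaling* of $a$ is a vector $x$ of the form

$$x_j=a_j\prod_i u_i^{C_{ij}}, \tag{1}$$

with all $u_i>0$. The *generalized scaling problem* asks for a $C$-scaling that satisfies $Cx=b$. For finite $C$, Rothblum (1989, Theorems 2 and 3) showed that one exists if and only if $Cx=b$ has a strictly positive solution, and that there is never more than one. His result extends those of Birch (1963), Darroch and Ratcliff (1972), and Bapat and Raghavan (1989). Franklin and Lorenz (1989) obtained similar results independently. Here we determine the infinite matrices for which this theory survives.

Three standard examples have natural infinite versions. In the first, the rows and columns of a nonnegative matrix are rescaled to reach given sums, and $C$ is the incidence matrix of a bipartite graph. In the second, a square matrix is transformed by a diagonal similarity so that each row sum equals the corresponding column sum. Then $C$ is the incidence matrix of a directed graph and $b=0$. In the third, a $d$-dimensional matrix is rescaled to reach given $k$-dimensional margins, which are the sums obtained by fixing $k$ of the indices. There is one multiplier for each such sum. In all three examples the columns of $C$ correspond to the positive entries of the given matrix.

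Throughout, $C$ has row set $I$ and column set $J$, both finite or countably infinite. We assume that *each row of $C$ is bounded and each column has finitely many nonzero entries*. Thus the products in (1) are finite, and $Cx$ is defined for $x\in\ell^1=\ell^1(J)$. We write $\|\cdot\|$ for the $\ell^1$ norm, and $x\gg0$ if all coordinates of $x$ are positive. Given $a\gg0$, not necessarily summable, and $b\in R^I$, let

$$K=\{x\in\ell^1: Cx=b,\ x\ge0\}.$$

A *solution of the scaling problem* is a $C$-scaling of $a$ that lies in $K$.

A *null vector* is a vector $w\in\ell^1$ with $Cw=0$. A vector is *finite* if its support is finite. A set $S\subseteq J$ is *independent* if it supports no nonzero finite null vector. We call $C$ *finitary* if no independent set supports a nonzero null vector. The word is borrowed from the theory of infinite matroids; see Bruhn et al. (2013).

The system $x_n-2x_{n+1}=0$, $n\ge0$, is not finitary. Its columns are independent, so by Lemma 1 below every strictly positive vector is a scaling of $a$. Hence all the vectors $(t2^{-n})$ with $t>0$ solve the same scaling problem.

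The relative entropy with respect to $a$ is

$$H(x)=\sum_{j\in J}\eta_j(x_j),\qquad \eta_j(t)=t\log(t/a_j)-t+a_j\ge0,$$

where $0\log 0=0$. We call the data $(a,b)$ *admissible* if $K\ne\varnothing$ and at least one of the following holds:

(T) for every $\varepsilon>0$ there is a finite set $F\subseteq J$ with $\sum_{j\notin F}x_j\le\varepsilon$ for all $x\in K$;

(E) $a$ is summable and $H(y)<\infty$ for some $y\in K$.

Condition (T) always holds in the first and third examples, even when $H$ is identically infinite on $K$. Condition (E) holds in the second whenever $a$ is summable.

Our main results are Theorems 2 and 3. Together they say that *a strictly positive point of $K$ guarantees exactly one solution, for all admissible data, if and only if $C$ is finitary*. Uniqueness alone is also equivalent to $C$ being finitary, with no admissibility assumption. When $J$ is finite, $C$ is finitary and (T) is vacuous, so Rothblum's criterion is a special case. Section 3 exhibits large classes of finitary matrices and classifies the third example.

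Later work on the finite problem has been largely algorithmic; see Idel (2016) for a survey. For infinitely many constraints, the general existence theorems known to us assume finite entropy. See Csiszár (1975), Léonard (2010), Chaintron, Conforti, and Reygner (2024), and, for kernels, Borwein, Lewis, and Nussbaum (1994). In particular, if $a$ is summable and some *strictly positive* point of $K$ has finite entropy, Csiszár's projection provides a solution for every $C$, and we claim no novelty for existence in that case. Finite entropy has been avoided for two marginals and positive kernels under regularity assumptions; see Léonard (2019), which develops Fortet's method, and Ghosal, Nutz, and Bernton (2022). The results of these papers hold on more general spaces than ours. We know of no earlier characterization of the matrices $C$ for which the scaling problem is uniquely solvable.

Several ideas used below are borrowed. Local optimality is an analogue of the cyclical invariance of Ghosal, Nutz, and Bernton, and of the local specification of Gibbs states. Lemma 2 is an infinite version of the conformal decomposition of Rockafellar (1969). For two-dimensional matrices, the finitary property is closely related to the description of extremal measures by Denny (1980). The encodings in Section 3 follow the pattern of De Loera and Onn (2006), and the sign-doubling step there is the passage to a link, as in Bernstein and Sullivant (2017).

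## 2. CHARACTERIZATION, EXISTENCE, UNIQUENESS, AND APPROXIMATION FOR INFINITE MATRICES

We study the scaling problem through

$$\text{Program I:}\qquad \min H(x)\quad\text{s.t.}\quad x\in K.$$

Since the objective may be identically infinite, we compare only vectors that differ in finitely many coordinates. For finite $F\subseteq J$, let $H_F(x)=\sum_{j\in F}\eta_j(x_j)$. A vector $x\ge0$ is *optimal on $F$* if $H_F(x)\le H_F(x+z)$ for every null vector $z$ supported in $F$ with $x+z\ge0$. A point of $K$ is *locally optimal* if it is optimal on every finite set.

The null space and $K$ are closed in $\ell^1$, because the rows of $C$ are bounded. We will repeatedly use the fact that a bounded subset of $\ell^1$ with uniformly small tails is relatively compact.

LEMMA 1. *A vector $h\in R^J$ equals $\lambda^TC$ for some $\lambda\in R^I$ if and only if $h^Tz=0$ for every finite null vector $z$.*

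*Proof.* Necessity is clear, as all sums involved are finite. Conversely, the hypothesis makes $Cz\mapsto h^Tz$, for finite $z$, a well-defined linear functional on the span of the columns. Extend it to all finite vectors in $R^I$, and let $\lambda_i$ be its value at the $i$th unit vector. ∎

THEOREM 1 (Characterization). *Let $x\in K$ be strictly positive. Then the following are equivalent:*

(a) *$x$ is a $C$-scaling of $a$, and*

(b) *$x$ is locally optimal.*

*Proof.* Let $h_j=\log(x_j/a_j)$. For a null vector $z$ supported in a finite set $F$, the function $t\mapsto H_F(x+tz)$ is convex, is defined near $0$, and has derivative $h^Tz$ there. So (b) holds if and only if $h^Tz=0$ for all finite null vectors. By Lemma 1 this means that $h=\lambda^TC$, which is (1) with $u_i=e^{\lambda_i}$. ∎

We say that $z$ *conforms* to $w$ if $z_jw_j>0$ whenever $z_j\ne0$. The next lemma converts the finitary property, which concerns only supports, into a statement about signs.

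LEMMA 2. *Let $C$ be finitary, and let $w$ be a null vector with $w_p\ne0$. Then some finite null vector $z$ conforms to $w$ and has $z_p\ne0$.*

*Proof.* Choose weights $\rho_j\ge1$ such that $\sum_j\rho_j|w_j|<\infty$ and each set $\{j:\rho_j\le M\}$ is finite. Let $Q$ be the closed convex set of null vectors $v$ that conform to $w$ and have $v_p=w_p$. The function $f(v)=\sum_j\rho_j|v_j|$ is convex and lower semicontinuous, has compact sublevel sets, and is finite at $w\in Q$. Its minimizers over $Q$ therefore form a nonempty compact convex set. By the Krein–Milman theorem this set has an extreme point $v$.

Let $S=\operatorname{supp}v\setminus\{p\}$. Suppose that $S$ supports a finite null vector $z\ne0$. For small $t>0$ we have $v\pm tz\in Q$ and $f(v+tz)+f(v-tz)=2f(v)$. Then both vectors are minimizers, contradicting extremality. Hence $S$ is independent.

As $C$ is finitary, $\operatorname{supp}v$ supports a finite null vector $z\neq0$. Necessarily $z_p\ne0$, and we normalize so that $z_p=v_p$. Now $v-z$ is a null vector supported in the independent set $S$. Thus $z=v$, which conforms to $w$. ∎

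LEMMA 3. *Let $C$ be finitary and let $x$ be locally optimal. Then $x$ is the only locally optimal point, and $x_p>0$ whenever some $y\in K$ has $y_p>0$.*

*Proof.* Suppose that $x'\ne x$ is also locally optimal. By Lemma 2 there is a finite null vector $z\ne0$ conforming to $x'-x$. Scale it so that $|z_j|\le|x'_j-x_j|/2$ for all $j$, and let $F$ be its support. For $j\in F$, the numbers $x_j+z_j$ and $x'_j-z_j$ lie strictly between $x_j$ and $x'_j$ and have sum $x_j+x'_j$. Strict convexity gives

$$H_F(x+z)+H_F(x'-z)<H_F(x)+H_F(x'),$$

contradicting the optimality on $F$ of $x$ or of $x'$.

Next suppose that $y_p>0=x_p$. Take a finite null vector $z$ that conforms to $y-x$ and has $z_p>0$, and let $F$ be its support. If $z_j<0$ then $x_j>0$, so $x+tz\ge0$ for small $t>0$. The right derivative of $\eta_j(x_j+tz_j)$ at $t=0$ is finite when $x_j>0$. It is $-\infty$ when $j\in F$ and $x_j=0$, as happens for $j=p$. Hence $H_F(x+tz)<H_F(x)$ for small $t>0$, a contradiction. ∎

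Locally optimal points will be obtained as limits.

LEMMA 4. *Let $x^N\ge0$ converge in $\ell^1$ to $x\in K$, and let $a^N\gg0$ converge coordinatewise to $a$. Suppose that for each finite $F$ and all large $N$, the vector $x^N$ is optimal on $F$ with $a^N$ in place of $a$. Then $x$ is locally optimal.*

*Proof.* Let $z$ be a null vector supported in a finite set $F$ with $x+z\ge0$, and let $0<t<1$. Wherever $z_j<0$ we have $x_j+tz_j>0$, so $x^N+tz\ge0$ for large $N$. The entropy terms are jointly continuous in $(x_j,a_j)\in[0,\infty)\times(0,\infty)$. Passing to the limit gives $H_F(x)\le H_F(x+tz)$. Now let $t\to1$. ∎

Fix finite sets $F_1\subseteq F_2\subseteq\cdots$ with union $J$. For $y\in K$, the $N$th *truncation* $y^{(N)}$ is the minimizer of $H_{F_N}$ among the points of $K$ that agree with $y$ outside $F_N$. It exists and is unique, since this is a finite-dimensional problem with a closed convex feasible set and a continuous, strictly convex, coercive objective. Call $y\in K$ *suitable* if (T) holds, or if $a$ is summable and $H(y)<\infty$. Admissibility means that a suitable point exists.

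LEMMA 5. *If $y$ is suitable, its truncations form a relatively compact sequence in $\ell^1$, and every limit point is locally optimal.*

*Proof.* By Lemma 4 it suffices to prove relative compactness.

Assume (T). We need only show that the sequence is bounded. Otherwise $\|y^{(N)}\|\to\infty$ along a subsequence. Choose a finite set $F$ outside which every point of $K$ has mass at most $1$. Along a further subsequence, $y^{(N)}/\|y^{(N)}\|$ converges in $\ell^1$ to a vector $v\ge0$ of norm one supported in $F$. It satisfies $Cv=0$. On the support of $v$ we have $y^{(N)}_j\to\infty$, and $\eta_j$ is strictly increasing on $[a_j,\infty)$. So for large $N$ the vector $y^{(N)}-v$ improves on $y^{(N)}$, a contradiction.

Now assume that $a$ is summable and $H(y)<\infty$. Then $H(y^{(N)})\le H(y)$. If $M>e$ and $t>Ma_j$, then $\eta_j(t)\ge t(\log M-1)$. Hence for every $S\subseteq J$,

$$\sum_{j\in S}y^{(N)}_j\le M\sum_{j\in S}a_j+\frac{H(y)}{\log M-1}.$$

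This gives both boundedness and uniformly small tails. ∎

We can now state the existence criterion.

THEOREM 2 (Existence). *Let $C$ be finitary, let $(a,b)$ be admissible, and fix any $y\in K$. Then the following are equivalent:*

(a) *some $C$-scaling of $a$ lies in $K$,*

(b) *$K$ contains a strictly positive vector,*

(c) *every $p\in J$ belongs to a finite set $F\subseteq J$ for which no $\lambda\in R^I$ satisfies*

$$(\lambda^TC)_j\ge0\ \ (j\in F),\qquad(\lambda^TC)_p>0,\qquad\sum_{j\in F}(\lambda^TC)_j\,y_j\le0, \tag{2}$$

(d) *Program I has a strictly positive locally optimal point.*

*Proof.* (a) ⇒ (b): A scaling of $a$ is strictly positive.

(b) ⇒ (d): Lemma 5 provides a locally optimal point, and Lemma 3 shows that it is strictly positive.

(d) ⇒ (a): This is Theorem 1.

(b) ⇔ (c): Fix a finite set $F$ containing $p$. Consider the finite linear program of maximizing $x_p$ over the points $x\in K$ that agree with $y$ outside $F$. If a feasible point has $x_p>0$, then (2) has no solution, because the sum in (2) is unchanged when $y$ is replaced by $x$. If the maximum is $0$, linear programming duality gives a solution of (2). So (c) says that for each $p$ some $y^p\in K$ differs from $y$ in finitely many coordinates and has $y^p_p>0$.

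Given such vectors, choose $\theta_p>0$ with $\sum_p\theta_p=1$ and $\sum_p\theta_p\|y^p\|<\infty$. Then $\sum_p\theta_py^p$ is a strictly positive point of $K$.

Conversely, let $x\in K$ be strictly positive. If $y_p>0$, take $y^p=y$. Otherwise apply Lemma 2 to $x-y$ and $p$, and take $y^p=y+tz$ with $t>0$ small. ∎

Enlarging $F$ can only remove solutions of (2). For finite $J$ we may therefore take $F=J$. The sum in (2) then equals $\lambda^Tb$, and we recover Rothblum's condition (c) for nonempty $K$.

COROLLARY 1. *Let $C$ be finitary and $a$ summable. Then $a$ has a summable $C$-scaling $x$ with $Cx=0$ if and only if every column belongs to the support of a nonnegative finite null vector.*

*Proof.* The point $y=0$ satisfies (E). Use the reformulation of (c) obtained in the last proof. ∎

The next theorem shows that finitary matrices are exactly the right class.

THEOREM 3 (Uniqueness). *The following properties of $C$ are equivalent:*

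(a) *$C$ is finitary,*

(b) *for all $a\gg0$ and all $b$, the scaling problem has at most one solution,*

(c) *for all admissible $(a,b)$ such that $K$ contains a strictly positive vector, the scaling problem has exactly one solution, and*

(d) *whenever* (E) *holds, every solution of the scaling problem minimizes $H$ over $K$.*

*If $C$ is not finitary, there is a summable $a\gg0$ for which the scaling problem with $b=Ca$ has a continuum of solutions.*

*Proof.* (a) ⇒ (b), (c): Combine Theorem 1, Lemma 3, and Theorem 2.

(a) ⇒ (d): A solution $x$ is the unique locally optimal point. Let $y\in K$ have finite entropy. By Lemma 5 its truncations converge to $x$, and Fatou's lemma gives $H(x)\le\liminf H(y^{(N)})\le H(y)$.

It remains to prove the last assertion. This assertion refutes (b), (c), and (d) for nonfinitary $C$, since the data $(a,Ca)$ satisfy (E) and $a$ is the only zero of $H$.

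Let $w\ne0$ be a null vector with independent support. Extend that support to a maximal independent set $B$. For each $j\notin B$ there is a unique finite null vector $z^j$ supported in $B\cup\{j\}$ with $z^j_j=1$. Every finite null vector $z$ equals $\sum_{j\notin B}z_jz^j$, since the difference is a finite null vector supported in $B$.

Extend each $h\in[-1,1]^B$ to $J$ by setting

$$h_j=-\sum_{l\in B}z^j_lh_l,\qquad j\notin B.$$

The extension is orthogonal to all finite null vectors. By Lemma 1 it has the form $\lambda^TC$. Moreover, $|e^{h_j}-1|\le M_j:=\exp\|z^j\|$ for $j\notin B$.

We now choose $a$. On $B$, take any strictly positive summable vector with $a_l\ge|w_l|$. Choose $\varepsilon_j>0$, $j\notin B$, with sum at most $1/4$. For $j\notin B$ take $a_j>0$ so small that

$$a_jM_j\|z^j\|\le\varepsilon_j\qquad\text{and}\qquad a_jM_j|z^j_l|\le\varepsilon_ja_l\quad(l\in B). \tag{3}$$

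This is possible because $z^j$ is finite, and the resulting $a$ is summable.

Fix $\theta\in[-1/4,1/4]$, and put

$$v(h)=\theta w+\sum_{j\notin B}a_j(e^{h_j}-1)z^j.$$

By (3) the series converges in $\ell^1$, uniformly in $h$. Each term depends on finitely many coordinates of $h$. Thus $v(h)$ is a null vector that depends continuously on $h$ in the product topology. Also by (3), $|v_l(h)|\le a_l/2$ for $l\in B$. Consequently

$$h\mapsto\bigl(\log(1+v_l(h)/a_l)\bigr)_{l\in B}$$

is a continuous map of the compact convex set $[-1,1]^B$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $h$.

Let $v=v(h)$ and $x^\theta=a+v$. We have $x^\theta_j=a_je^{h_j}$ for every $j$: on $B$ by the fixed point equation, and off $B$ by the definition of $v$. So $x^\theta$ is a summable $C$-scaling of $a$ with $Cx^\theta=Ca$. Finally, $\theta w=v-\sum_{j\notin B}v_jz^j$, so $x^\theta$ determines $\theta$. The solutions $x^\theta$ are therefore distinct. ∎

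Existence by itself does not force $C$ to be finitary, as the system $x_n=2x_{n+1}$ shows. We do not characterize existence alone for general $C$. For the third example we do so in Theorem 5.

Our next result describes approximation, and it also covers the case where $K$ has no strictly positive point.

THEOREM 4 (Approximation). *Let $C$ be finitary and $(a,b)$ admissible. Then there is a unique locally optimal point $\bar x$, and it has the following properties:*

(a) *its support contains the support of every point of $K$, and on that support it has the form* (1);

(b) *the truncations of every suitable point converge to $\bar x$ in $\ell^1$; and*

(c) *if $x^N$ is a summable $C$-scaling of $a^N\gg0$, if $a^N\to a$ and $Cx^N\to b$ coordinatewise, and if $(x^N)$ is relatively compact in $\ell^1$, then $x^N\to\bar x$ in $\ell^1$.*

*Proof.* Lemmas 3 and 5 give existence, uniqueness, (b), and the first half of (a). For the second half, apply Theorem 1 to the columns in the support of $\bar x$. In (c), Theorem 1 shows that $x^N$ is locally optimal for the data $(a^N,Cx^N)$. By Lemma 4 every limit point is locally optimal for $(a,b)$, and so equals $\bar x$. ∎

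## 3. FINITARY MATRICES AND PRESPECIFIED MARGINS

Deleting columns clearly preserves the finitary property. The following lemma supplies further examples.

LEMMA 6. *The matrix $C$ is finitary in each of the following cases:*

(a) *$C$ has integer entries, and its minors are bounded in absolute value by a constant $\Delta$;*

(b) *$C$ is block diagonal with finitary blocks; and*

(c) *$C$ is obtained by appending finitely many bounded rows to a finitary matrix.*

*Proof.* Let $w$ be a null vector of $C$ whose support $S$ is independent. We show that $w=0$.

(a): Let $p\in F\subseteq S$ with $F$ finite. Choose $|F|$ rows that form a nonsingular matrix on the columns $F$. Let $\phi$ be the combination of these rows that equals $1$ at $p$ and $0$ elsewhere on $F$. By Cramer's rule $|\phi_j|\le\Delta$ for every $j\in J$. As $\phi^Tw=0$, we get $|w_p|\le\Delta\sum_{j\notin F}|w_j|$. Letting $F$ exhaust $S$ gives $w_p=0$.

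(b): The restriction of $w$ to each block is a null vector of that block with independent support.

(c): It suffices to append one row $c$ to a finitary matrix $C'$. The finite null vectors of $C'$ supported in $S$ form a space on which $c$ is injective, so this space has dimension at most one. If $w\ne0$, it contains a vector $z\neq0$. Choose $p$ with $z_p\ne0$. Then $S\setminus\{p\}$ is independent for $C'$, and it supports the null vector $w-(w_p/z_p)z$ of $C'$. Hence $w$ is a multiple of $z$. So $w$ is finite, contradicting the independence of $S$ for $C$. ∎

Incidence matrices of bipartite graphs and of directed graphs are totally unimodular. Thus the first two examples are finitary, and they remain so under finitely many additional bounded constraints. In the second example, Corollary 1 says that a summable nonnegative matrix has a summable balancing by diagonal similarity exactly when each positive entry lies on a finite directed cycle. This extends the criterion of Eaves, Hoffman, Rothblum, and Schneider (1985).

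For the third example we need an obstruction to existence. Call $S\subseteq J$ a *cascade* if it can be partitioned into finite sets $T_n^+,T_n^-,P_n^+,P_n^-$, $n\ge0$, all of the same size $\mu\ge1$, with the following property. The null vectors supported in $S$ are exactly the vectors equal to $\pm\tau_n$ on $T_n^\pm$ and to $\pm\pi_n$ on $P_n^\pm$, where $\tau$ and $\pi$ are summable and

$$\tau_n=2\tau_{n+1}+\pi_n,\qquad n\ge0. \tag{4}$$

LEMMA 7. *If $C$ has a cascade $S$, then $C$ is not finitary. Moreover, for the submatrix with columns $S$, there are a summable $a\gg0$ and a vector $b$ such that $K$ contains a strictly positive vector but no scaling of $a$.*

*Proof.* When $\pi=0$, the system (4) has the summable solution $\tau_n=2^{-n}$ and no nonzero finite solution. This proves the first assertion.

Let $\alpha_0=1$, let $\alpha_n=2^{1-n}$ for $n\ge1$, and let $\beta_n=2^{1-n}$ for $n\ge0$. Let $x(\tau,\pi)$ take the values

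$$\tau_n,\qquad\alpha_n-\tau_n,\qquad\pi_n,\qquad\beta_n-\pi_n$$

on $T_n^+,T_n^-,P_n^+,P_n^-$, respectively. Let $b$ be the image of $x(0,0)$ under the submatrix. Then $K$ consists of the nonnegative summable vectors $x(\tau,\pi)$ that satisfy (4). The choice $\tau_n=4^{-n}/2$, $\pi_n=4^{-n}/4$ gives a strictly positive one.

Every strictly positive point of $K$ has $\tau_0<1$, and therefore $\tau_n,\pi_n<2^{-n}$ by (4). In particular,

$$\tau_n<\alpha_n-\tau_n\quad(n\ge1),\qquad\pi_n<\beta_n-\pi_n\quad(n\ge0). \tag{5}$$

Let $a$ equal $2^{-n}\exp(-n2^n)$ on $P_n^-$, and $2^{-n}$ on the other three sets with index $n$. Suppose that $x(\tau,\pi)\in K$ is a scaling of $a$. For each $N$, the sequences $\tau'$ and $\pi'$ whose only nonzero terms are $\tau'_n=2^{-n}$ for $n\le N$ and $\pi'_N=2^{-N}$ solve (4). Apply Lemma 1 to the corresponding finite null vector, and divide by $\mu$. We get

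$$\sum_{n=0}^N2^{-n}\log\frac{\tau_n}{\alpha_n-\tau_n}+2^{-N}\log\frac{\pi_N}{\beta_N-\pi_N}=N.$$

By (5), it follows that $\log(\tau_0/(1-\tau_0))\ge N$ for all $N$, which is impossible. ∎

THEOREM 5 (Margins). *Let $1\le k<d$. Consider $d$-dimensional matrices over given countable index sets, each with at least three elements, exactly $r$ of which are infinite. Then the following are equivalent:*

(a) *whenever $A$ and $Y$ are nonnegative matrices with the same zero pattern and $Y$ is summable, $A$ has a scaling with the same $k$-dimensional margins as $Y$;*

(b) *no such pair $A,Y$ admits two different such scalings; and*

(c) *either $k=1$ and $r\le2$, or $k\ge2$ and $r\le1$.*

*Proof.* Let $C$ be the matrix of all $k$-dimensional margins, with one column for each cell.

(c) ⇒ (a), (b): The case $r=0$ is finite, so let $r\ge1$. If $k=1$, the rows belonging to the infinite index sets form a totally unimodular matrix. If $k\ge2$, the rows whose margins involve the infinite index form a block diagonal matrix with finite blocks. In both cases only finitely many rows remain. By Lemma 6, $C$ is finitary, and so is its restriction to the support of $A$.

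Every point of $K$ has the one-dimensional margins of $Y$. In each index set, choose a finite subset that carries all but $\varepsilon/d$ of the corresponding margin. Outside the product of these subsets, every point of $K$ has mass at most $\varepsilon$. So (T) holds, and Theorems 2 and 3 apply.

(a) ⇒ (c) and (b) ⇒ (c): Suppose that (c) fails. By Lemma 7 and Theorem 3, it suffices to construct a cascade.

First let $k=1$ and $r\ge3$. We use three infinite indices and hold the others fixed. In the first two indices, place pairwise disjoint $2\times2$ blocks $T_n$ and $P_n$, $n\ge0$, no two sharing a row or a column. The diagonal cells of a block form its set with superscript $+$, and the other two cells form its set with superscript $-$. Give the third index the value $n$ on one cell of $T_n^-$, on both cells of $T_{n+1}^+$, and on one cell of $P_n^+$. Give it an additional value $*$ on all the remaining cells of the blocks.

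Vanishing of the first two margins is equivalent to the pattern $\pm\tau_n$, $\pm\pi_n$. The plane with third index $n$ then imposes (4). The total sum is zero, so by absolute convergence the plane $*$ and the margins of the fixed indices impose nothing further. We have obtained a cascade $S$.

Next let $k=2$, $d=3$, and $r\ge2$. For $c\in S$, let $L_1(c),L_2(c),L_3(c)$ be the three planes through $c$, with subscripts taken modulo $3$. Use one infinite index to name the cells of $S$ and another to name the planes. Use three values of the remaining index for $s\in\{1,2,3\}$. Replace each $c$ by the six cells

$$(c,L_s(c),s)\quad\text{and}\quad(c,L_{s+1}(c),s),\qquad s=1,2,3.$$

The lines on which $c$ is fixed join these six cells in a cycle. Their sums vanish exactly when the cells of the first kind have a common value $w_c$ and those of the second kind have the value $-w_c$. Every other line that meets the new cells then has sum $\pm\sum_{c\in L}w_c$ for some plane $L$, and every plane occurs. The null vectors on the new cells are therefore signed copies of those on $S$. Grouping the cells by sign gives a cascade.

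Finally, let $2\le k<d$ and $r\ge2$. Place the preceding cascade in three of the indices. Let $k-2$ further indices range over two values each, and hold the rest fixed. There are $k+1$ varying indices, so all $k$-dimensional margins vanish if and only if summation over any one varying index gives zero. For a two-valued index, this says that switching its value reverses the sign. For the first three indices, it is the system just considered. Once more the null vectors are signed copies of the previous ones, and we have a cascade. ∎

Theorem 5 shows that the finitary hypothesis cannot be removed from Theorem 2, even under (T). We close by showing that admissibility cannot be removed either, even when $K$ is bounded. Consider the system

$$\xi+\sum_{n\ge1}s_n=1,\qquad t_n+2^{-n}s_n=2^{1-n}\quad(n\ge1).$$

Its matrix is finitary by parts (b) and (c) of Lemma 6. Taking $\xi=1/2$ and $s_n=2^{-n-1}$ gives a strictly positive summable solution. Let $a$ equal $1$ at $\xi$, $2^{-n}$ at $s_n$, and $2^{-n-n2^n}$ at $t_n$. Every point of $K$ has $t_n\ge2^{-n}$. By (1), a scaling in $K$ would therefore satisfy

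$$2^ns_n=\xi\,\bigl(2^{\,n+n2^n}t_n\bigr)^{2^{-n}}\ge2^n\xi.$$

Thus $s_n\ge\xi>0$ for all $n$, contradicting the first equation.

## REFERENCES

Bapat, R. and Raghavan, T. E. S. 1989. An extension of a theorem of Darroch and Ratcliff in loglinear models and its application to scaling multidimensional matrices, *Linear Algebra Appl.* 114/115:705–715.

Bernstein, D. I. and Sullivant, S. 2017. Unimodular binary hierarchical models, *J. Combin. Theory Ser. B* 123:97–125.

Birch, M. W. 1963. Maximum likelihood in three-way contingency tables, *J. Roy. Statist. Soc. Ser. B* 25:220–233.

Borwein, J. M., Lewis, A. S., and Nussbaum, R. D. 1994. Entropy minimization, DAD problems, and doubly stochastic kernels, *J. Funct. Anal.* 123:264–307.

Bruhn, H., Diestel, R., Kriesell, M., Pendavingh, R., and Wollan, P. 2013. Axioms for infinite matroids, *Adv. Math.* 239:18–46.

Chaintron, L.-P., Conforti, G., and Reygner, J. 2024. Gibbs principle with infinitely many constraints: optimality conditions and stability, arXiv:2410.20858.

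Csiszár, I. 1975. I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* 3:146–158.

Darroch, J. N. and Ratcliff, D. 1972. Generalized iterative scaling for log-linear models, *Ann. Math. Statist.* 43:1470–1480.

De Loera, J. A. and Onn, S. 2006. All linear and integer programs are slim 3-way transportation programs, *SIAM J. Optim.* 17:806–821.

Denny, J. L. 1980. The support of discrete extremal measures with given marginals, *Michigan Math. J.* 27:59–64.

Eaves, B. C., Hoffman, A. J., Rothblum, U. G., and Schneider, H. 1985. Line-sum-symmetric scalings of square nonnegative matrices, *Math. Programming Stud.* 25:124–141.

Franklin, J. and Lorenz, J. 1989. On the scaling of multidimensional matrices, *Linear Algebra Appl.* 114/115:717–735.

Ghosal, P., Nutz, M., and Bernton, E. 2022. Stability of entropic optimal transport and Schrödinger bridges, *J. Funct. Anal.* 283:109622.

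Idel, M. 2016. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps, arXiv:1609.06349.

Léonard, C. 2010. Entropic projections and dominating points, *ESAIM Probab. Stat.* 14:343–381.

Léonard, C. 2019. Revisiting Fortet's proof of existence of a solution to the Schrödinger system, arXiv:1904.13211.

Rockafellar, R. T. 1969. The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, pp. 104–127.

Rothblum, U. G. 1989. Generalized scalings satisfying linear equations, *Linear Algebra Appl.* 114/115:765–783.
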